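# Efficiency bounds and covariance-adaptive estimation in nonparametric regression with repeated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function from a known symmetric convex class is observed with error at $n$ common points on each of $m$ units. The errors satisfy a known $q$th moment bound, $2\le q\le\infty$, and their dependence within a unit is arbitrary and unknown. For independent units we determine, up to constants, the local minimax risk of pointwise estimation at every error law. One nonlinear estimator attains it at all laws up to a factor $(\log n)^{1-2/q}$, which cannot be improved in general. The estimator satisfies an oracle inequality with leading constant arbitrarily close to one, also for stationary $\varphi$-mixing units with $\sum\varphi^{1/2}(k)<\infty$ and a nondegenerate long-run covariance.

Two sharp thresholds follow for a Hölder class of order $\gamma$ and an equispaced design. First, at a design point and for $\log n\le m$, the best linear estimator with known covariance can be matched asymptotically, uniformly over error laws, if and only if $n^\gamma(\log n)^{1/2-1/q}=o(m^{1-1/q})$. Second, the variance of the sample mean curve is the efficiency bound for independent errors that are mean-square Hölder of order $\alpha>\gamma(1-2/q)/(2-2/q)$. For every $\alpha\in(0,1)$ below this threshold there are such errors for which, on suitably dense designs, our estimator converges polynomially faster than $m^{-1/2}$.

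**Keywords:** nonparametric regression; repeated measurements; local minimax risk; unknown covariance; oracle inequality; $\varphi$-mixing

## 1 Introduction

Suppose that $m$ units are observed at the same points $x_1,\dots,x_n$ of $[0,1]$, according to the model

$$Y^{(j)}(x_i)=g(x_i)+e^{(j)}(x_i),\qquad 1\le i\le n,\quad 1\le j\le m, \tag{1.1}$$

where $g$ is unknown and the errors have mean zero. The aim is to estimate $g(x)$ at a given point $x$.

Hart and Wehrly [1] studied kernel estimators in this model for uncorrelated units, and Fraiman and Iribarren [2] allowed weak dependence between units. Zhou, Lin and Yin [3] analysed a linear wavelet estimator for $\varphi$-mixing and $\rho$-mixing units, assuming as little as possible about the errors within a unit. For mean-square continuous errors and a dense design, they obtained a normal limit with variance $\sigma^2/m$, where $\sigma^2$ is the long-run variance of $e^{(j)}(x)$. They left the theory of nonlinear and design-adapted estimators open.

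The average of $m$ completely observed curves has the same asymptotic variance, and it is the usual benchmark in functional data analysis; see Degras [4] and Cao *et al.* [5]. Minimax rates were found by Cai and Yuan [6] and, in the supremum norm, by Berger *et al.* [7]. Those lower bounds concern the worst error law. They do not decide whether $\sigma^2/m$ is optimal at a given law, or whether a nonlinear estimator can do better by learning the dependence within units.

There is a reason to expect an improvement. Fine-scale differences of a smooth $g$ nearly vanish. The same differences of the data are therefore almost pure noise, and they can serve as control variates for the error at $x$. When the covariance is known, their best use is given by the linear minimax theory of Sacks and Ylvisaker [8] and Donoho [9]. Comte and Neubert [10] exploit a known correlation in a related model with repeated measurements. Armstrong and Kolesár [11] treat a fixed number of approximate moment conditions with a consistently estimated covariance, and Leluc *et al.* [12] select among many control variates with exactly known means. In (1.1), however, $n$ may be much larger than $m$, the covariance has no structure, and the means of the control variates are only known to be small.

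We solve this problem when $g$ lies in a known symmetric convex class and the errors are bounded in $L^q$ by a known constant $K$. The main finding is that not knowing the error law amounts to not knowing the smoothness of $g$ below the amplitude $Km^{-(1-1/q)}$. For $q>2$ this is far below the noise level $m^{-1/2}$.

Theorem 2.1 makes this precise for independent units, at every error law and for every design. Theorem 2.2 gives one estimator that attains the bound up to a logarithm. Its oracle inequality also holds under the $\varphi$-mixing summability condition of [3], given stationarity and a nondegenerate long-run covariance. For Hölder classes and equispaced designs, Theorem 2.3 finds the exact order of the price of an unknown covariance at a design point, including the logarithm. In the same setting, Theorem 2.4 finds the regularity of the errors above which $\sigma^2/m$ is always optimal for independent units, and below which even the rate $1/m$ can be beaten. Theorem 2.5 adapts to nested classes at a further logarithmic cost, for a truncated loss.

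Several tools come from earlier work. Theorem 2.1 evaluates a Hellinger modulus in the sense of Donoho and Liu [13], using rare outliers as in Devroye *et al.* [14]. The weights are learned by a proximal form of mirror descent [15], and multiplicative risk bounds for such methods with independent data are due to Srebro *et al.* [16]. Agarwal and Duchi [17] used the stability of the iterates to handle mixing data; see also Fort *et al.* [18]. Our Lemma 3.2 refines that idea so that dependence costs only a constant. The constant $\sum\varphi^{1/2}(k)$ plays a similar role in Samson [19] and in Alquier and Wintenberger [20]. Theorem 2.5 uses medians of means [15] and Lepskii's rule [21].

We use the following standard form of the mixing condition. A sequence of random vectors has $\varphi$-mixing coefficients at most $\varphi(k)$ if, for every $j$, the conditional law of the terms from time $j+k$ on, given the terms up to time $j$, is almost surely within total variation distance $\varphi(k)$ of their unconditional law.

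Section 2 defines the estimator and states the results. Section 3 contains the proofs, and Section 4 discusses their scope.

## 2 Estimators and main results

Let $n\ge3$, and write $Y^{(j)}$, $e^{(j)}$ and $\mathbf g$ for the vectors of values at the design points. We use $|v|_p$ for norms of vectors, $\|X\|_p$ for norms of random variables, $\mathbf 1_i$ for the $i$th unit vector, and $[y]_t$ for the point of $[-t,t]$ nearest to $y$.

Let $g$ range over a class $\mathcal G$. A linear estimator, such as the wavelet estimator of [3], applies weights $v\in\mathbb R^n$ to the average of the $Y^{(j)}$. Its maximal bias is

$$b(v)=\sup_{g\in\mathcal G}|\langle v,\mathbf g\rangle-g(x)|\in[0,\infty],$$

a convex and lower semicontinuous function of $v$. Let $\Gamma=\lim_k k^{-1}\operatorname{Cov}(e^{(1)}+\dots+e^{(k)})$ be the long-run covariance, and define

$$R(t)=\inf_{v\in\mathbb R^n}\Big\{\frac{v^\top\Gamma v}{m}+b(v)^2+t^2|v|_1^2\Big\}. \tag{2.1}$$

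The constants $q$, $K$ and $A$ used next are those of the assumptions below. Put

$$\delta_0=Km^{-(1-1/q)},\qquad \delta=\delta_0(\log n)^{1/2-1/q}.$$

The estimator corrects any fixed weights $v^0$ with $b(v^0)<\infty$. It uses a small fraction $a\in(0,1/4]$ of the units and a block length $l$. Set

$$N=\Big\lfloor\frac{am}{2l}\Big\rfloor,\qquad \tau=(2l)^{1/2}K\Big(\frac m{\log n}\Big)^{1/q},\qquad \zeta^2=2lm\delta^2=\frac{\tau^2\log n}{m},\qquad \lambda=\frac{100A^2\tau^2}{a}.$$

*Step 1.* For $1\le t\le N$ form the contrasts

$$W_t=(2l)^{-1/2}\sum_{j=2l(t-1)+1}^{2l(t-1)+l}\big(Y^{(j)}-Y^{(j+l)}\big),$$

which do not involve $g$. Let $Z_t=\langle v^0,W_t\rangle$, and let $X_t$ have coordinates $[W_{t,i}]_\tau$.

*Step 2.* Let $\psi(w)=8(\log n)|w|_p^2$ with $p=1+1/\log n$, and put

$$D(w,w')=\psi(w)-\psi(w')-\langle\nabla\psi(w'),w-w'\rangle,\qquad \Phi(w)=m\,b(v^0+w)^2+2\zeta^2|w|_1^2/a.$$

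Starting from $w_0=0$, solve the strongly convex problems

$$w_t=\arg\min_w\big\{(Z_t+\langle w,X_t\rangle)^2+\Phi(w)+\lambda D(w,w_{t-1})\big\}, \tag{2.2}$$

and set $\hat w=N^{-1}\sum_{t=1}^Nw_t$.

*Step 3.* Let $\bar Y$ be the average of the last $m'=m-\lceil2am\rceil$ units. The estimator is

$$\hat g(x)=\langle v^0,\bar Y\rangle+\big[\langle\hat w,\bar Y\rangle\big]_{\varrho(\hat w)},\qquad \varrho(w)=b(v^0)+b(v^0+w)+K|w|_1. \tag{2.3}$$

The letters $c$ and $C$ stand for positive constants that may differ between occurrences. We use the following assumptions.

- A1. (i) The vectors $e^{(j)}$ are independent and identically distributed.
  (ii) The sequence $\{e^{(j)}\}$ is strictly stationary with $\varphi$-mixing coefficients at most $\varphi(k)$. Here $\varphi$ is a known nonincreasing sequence with $\varphi(0)=1$ and $A=\sum_{k\ge0}\varphi^{1/2}(k)<\infty$. Moreover, $\Gamma-\kappa\operatorname{Cov}(e^{(1)})$ is positive semidefinite for a known $\kappa\in(0,1]$.
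- A2. $Ee^{(1)}=0$ and $\max_i\|e^{(1)}(x_i)\|_q\le K$, for known $q\in[2,\infty]$ and $K>0$.
- A3. $\mathcal G$ is nonempty, convex and symmetric, and $b(v)<\infty$ for some $v$.
- A4. $x_i=i/n$ and $\mathcal G=\mathcal H(\gamma,L)$ with $\gamma,L>0$. This is the class of functions whose derivative of order $\lceil\gamma\rceil-1$ is Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$.

**Remark 2.1** Nothing is assumed about the dependence within a unit, and $\Gamma$ may be singular. The condition involving $\kappa$ is what we mean by a nondegenerate long-run covariance. It prevents the errors of successive units from cancelling. Assumption (A1)(i) implies (A1)(ii), and (A3) allows any design and any Besov ball of bounded continuous functions.

**Remark 2.2** Under (A1)(i), $R(0)$ is the risk of the best linear estimator when $\Gamma$ is known. For Gaussian errors with known nonsingular covariance it is at most $5/4$ times the minimax risk [9]. Up to a factor 2, $R(t)$ is the same linear risk when each observed value $g(x_i)$ may be perturbed by at most $t$.

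Let $P$ be a law of $e^{(1)}$ satisfying (A2), and let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For $r\ge1$, let $\mathcal N_r(P)$ consist of the centred laws whose coordinates have $L^q$ norm at most $4K$ and which have a translate $Q'$ with $H^2(P,Q')\le r/m$. The local minimax risk for independent units is

$$\mathcal M_r(P)=\inf_T\ \sup_{g\in\mathcal G,\ Q\in\mathcal N_r(P)}E_{g,Q}\,(T-g(x))^2,$$

where the estimator $T$ is arbitrary and may depend on $P$.

**Theorem 2.1** *Assume* (A1)(i), (A2) *and* (A3). *There is an absolute constant $c>0$ such that, for all $m$, $n$, $P$ and $r\ge1$,*

$$c\,R(\delta_0)\le\mathcal M_r(P)\le256\,r\,R(\delta_0).$$

**Theorem 2.2** *Assume* (A1)(ii), (A2) *and* (A3), *and let $\eta\in(0,1)$. There are $a$, $l$, $m_0$ and $C$, depending only on $\eta$, $\kappa$ and $\varphi$, such that the following hold for $m\ge m_0$.*

(a) *For any $v^0$ with $b(v^0)<\infty$,*

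$$\sup_{g\in\mathcal G}E(\hat g(x)-g(x))^2\le(1+\eta)\inf_v\Big\{\frac{v^\top\Gamma v}m+b(v)^2+C\delta^2|v-v^0|_1^2\Big\}+\frac{C\,b(v^0)^2}{m^2}.$$

(b) *If $v^0$ minimizes $b(v)^2+\delta^2|v|_1^2$, then*

$$\sup_{g\in\mathcal G}E(\hat g(x)-g(x))^2\le C\,R(\delta)\le C(\log n)^{1-2/q}R(\delta_0).$$

Define the price of the unknown covariance, $\Lambda_{m,n}$, as the infimum of the numbers $\Lambda$ for which some estimator $T$ satisfies $\sup_{g\in\mathcal G}E(T-g(x))^2\le\Lambda R(0)$ for all errors obeying (A1)(ii) and (A2).

**Theorem 2.3** *Assume* (A4), *let $x$ be a design point, and let $m,n\to\infty$ with $\log n\le m$. Put*

$$\varepsilon=\frac{\delta^2n^{2\gamma}}{L^2}=\frac{K^2n^{2\gamma}(\log n)^{1-2/q}}{L^2m^{2-2/q}}.$$

(a) *There is $c=c(\gamma)>0$ such that, for each $\eta\in(0,1)$, eventually*

$$(1-\eta)(1+c\varepsilon)\le\Lambda_{m,n}\le(1+\eta)(1+C\varepsilon),\qquad C=C(\eta,\kappa,\varphi,\gamma).$$

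*Thus $\Lambda_{m,n}\asymp1+\varepsilon$, and $\Lambda_{m,n}\to1$ if and only if $\varepsilon\to0$.*

(b) *If $Ln^{-\gamma}\le\delta_0$, then eventually, for every estimator $T$, there are independent errors with a common law $P$ satisfying* (A2) *such that*

$$\sup_{g\in\mathcal G}E(T-g(x))^2\ge c(\log n)^{1-2/q}\mathcal M_1(P).$$

For $0<\alpha\le1$, call a process $e(\cdot)$ *$\alpha$-Hölder* if $\|e(s)-e(t)\|_2\le B|s-t|^\alpha$ for some $B$ and all $s,t\in[0,1]$.

**Theorem 2.4** *Assume* (A4) *and fix $x\in(0,1)$. Let the errors be the values of fixed centred processes on $[0,1]$ with $\sup_t\|e^{(1)}(t)\|_q\le K$. Put*

$$\alpha_*=\gamma\,\frac{1-2/q}{2-2/q}.$$

(a) *Assume* (A1)(i), *and let $e^{(1)}$ be $\alpha$-Hölder with $\alpha>\alpha_*$. Then, for any sequence $n=n(m)$,*

$$\lim_{r\to\infty}\liminf_{m\to\infty}m\,\mathcal M_r(P)\ge\sigma^2=\operatorname{Var}e^{(1)}(x).$$

(b) *Assume* (A1)(ii), *and let $0<\alpha<\min(\alpha_*,1)$. Consider the $\alpha$-Hölder errors*

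$$e^{(j)}(t)=\{1+(t-x)_+^\alpha\}\,\xi^{(j)}(t),$$

*where $\xi^{(1)}$ is any $\beta$-Hölder process with $\beta>\alpha$. If $n^\gamma\ge m$ and $\log n=O(\log m)$, then for some $c>0$ the estimator of Theorem 2.2(b) satisfies*

$$\sup_{g\in\mathcal G}E(\hat g(x)-g(x))^2=O(m^{-1-c}).$$

*Under* (A1)(i), *also $\mathcal M_r(P)=O(m^{-1-c})$ for every $r$.*

For example, $\alpha_*=2/3$ for a twice differentiable regression function and four moments. The estimator in (b) is not told the form of the errors. The sample mean of the complete curves still has risk of order $1/m$ there, unless $\xi^{(1)}(x)=0$.

**Theorem 2.5** *Assume* (A1)(ii) *and* (A2). *Let $\mathcal G_1\subseteq\dots\subseteq\mathcal G_m$ satisfy* (A3), *and let $R_k$ be* (2.1) *for $\mathcal G_k$. There are $m_0$ and $C$, depending only on $\kappa$ and $\varphi$, such that for $m\ge m_0$ one estimator $\tilde g(x)$ satisfies, for all $k$,*

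$$\sup_{g\in\mathcal G_k}E\min\{(\tilde g(x)-g(x))^2,1\}\le C(\log m)^2R_k(\delta)+m^{-2}.$$

## 3 Proofs of the main results

We begin with an elementary inequality and five lemmas. If two laws $P$ and $Q$ are within total variation distance $\varphi$, then

$$\Big|\int f\,dQ-\int f\,dP\Big|\le\varphi^{1/2}\big(\|f\|_{L^2(Q)}+\|f\|_{L^2(P)}\big). \tag{3.1}$$

This is the Cauchy–Schwarz inequality for the positive and negative parts of $Q-P$.

**Lemma 3.1** (a) *Let $\{\xi_j\}$ be a centred, strictly stationary real sequence with $\varphi$-mixing coefficients at most $\varphi(k)$. For $2\le s\le4$ and an absolute constant $C$,*

$$\|\xi_1+\dots+\xi_k\|_s\le CAk^{1/2}\|\xi_1\|_s.$$

(b) *Assume* (A1)(ii) *and* (A2). *There are numbers $\epsilon_k\to0$, depending only on $\kappa$ and $\varphi$, such that for all $v$ and all signs $s_1,\dots,s_k$ with at most one change of sign,*

$$\Big|k^{-1}E\Big(\sum_{j=1}^ks_j\langle v,e^{(j)}\rangle\Big)^2-v^\top\Gamma v\Big|\le\epsilon_k\,v^\top\Gamma v.$$

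*Proof* (a) Let $\mathcal F_j$ be the natural filtration, trivial for $j\le0$. By (3.1),

$$\|E(\xi_j\mid\mathcal F_{j-h})\|_s\le2\varphi^{1/2}(h)\|\xi_1\|_s.$$

Write $\xi_j=\sum_{h\ge0}\{E(\xi_j\mid\mathcal F_{j-h})-E(\xi_j\mid\mathcal F_{j-h-1})\}$. For fixed $h$, the terms are martingale differences in $j$ with norm at most $4\varphi^{1/2}(h)\|\xi_1\|_s$. Apply Burkholder's inequality and sum over $h$.

(b) By the last display, the autocovariances of $\langle v,e^{(j)}\rangle$ satisfy $|c_h|\le2\varphi^{1/2}(h)\,v^\top\Gamma v/\kappa$. The normalized second moment equals $c_0+2\sum_{h\ge1}\omega_hc_h$, where $\omega_h=k^{-1}\sum_{j\le k-h}s_js_{j+h}$. Since $0\le1-\omega_h\le3\min(1,h/k)$, we may take

$$\epsilon_k=\frac{12}\kappa\sum_{h\ge1}\varphi^{1/2}(h)\min(1,h/k).\qquad\square$$

**Lemma 3.2** *Let $\{(Z_t,X_t)\}$ be strictly stationary with $\varphi$-mixing coefficients at most $\varphi(k)$, with $EZ_1^2<\infty$ and $|X_1|_\infty\le\tau$. Put $f_t(w)=(Z_t+\langle w,X_t\rangle)^2$ and $\mathcal L(w)=Ef_1(w)$. Let $w_0=0$, and let $w_t$ be square integrable and adapted to the natural filtration $\mathcal F_t$. Then*

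$$\Big(\frac1N\sum_{t=1}^NE\mathcal L(w_t)\Big)^{1/2}\le\Big(\frac1N\sum_{t=1}^NEf_t(w_t)\Big)^{1/2}+10Ad,\qquad d^2=\frac{\tau^2}N\sum_{t=1}^NE|w_t-w_{t-1}|_1^2.$$

*Proof* For $0\le k\le N$ define

$$F_k^2=\frac1N\sum_{t=k+1}^NEf_t(w_{t-k}),\qquad G_k^2=\frac1N\sum_{t=k+1}^NE\mathcal L(w_{t-k}),\qquad\Delta_k=F_k^2-G_k^2.$$

Let $M$ be the largest of all the $F_k$ and $G_k$. Note that $G_k\le G_0$ and $\Delta_N=0$.

Let $P$ be the law of $(Z_1,X_1)$, and let $Q_{t,k}$ be the conditional law of $(Z_t,X_t)$ given $\mathcal F_{t-k}$. Their total variation distance is at most $\varphi(k)$, also for $k=0$. Put $u_t=w_t-w_{t-1}$. Since $Ef_{k+1}(w_0)=\mathcal L(w_0)$,

$$\Delta_k-\Delta_{k+1}=\frac1N\sum_{t=k+1}^NE\int\Big\{2(z+\langle w_{t-k},y\rangle)\langle u_{t-k},y\rangle-\langle u_{t-k},y\rangle^2\Big\}\,d(Q_{t,k}-P)(z,y).$$

Here $|\langle u_{t-k},y\rangle|\le\tau|u_{t-k}|_1$. Apply (3.1) to the first term in braces, and bound the integral of the second by $\varphi(k)\tau^2|u_{t-k}|_1^2$. The Cauchy–Schwarz inequality then gives

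$$|\Delta_k-\Delta_{k+1}|\le\varphi^{1/2}(k)\,d\,(2F_k+2G_k+d).$$

Summing, we obtain $|\Delta_k|\le Ad(4M+d)$ for every $k$. Since $G_k^2\le F_0^2+|\Delta_0|$ and $F_k^2\le G_k^2+|\Delta_k|$,

$$M^2\le F_0^2+8AdM+2Ad^2.$$

As $A\ge1$, it follows that $G_0\le M\le F_0+10Ad$. $\square$

For the next lemma put

$$V(w)=(v^0+w)^\top\Gamma(v^0+w),\qquad J(w)=V(w)+m\,b(v^0+w)^2+\zeta^2|w|_1^2/a.$$

**Lemma 3.3** *Assume* (A1)(ii), (A2) *and* (A3). *If $\epsilon_{2l}\le a$ and $m\ge2l/a$, then for every $u\in\mathbb R^n$,*

$$EJ(\hat w)\le\frac{(1+a)^4}{1-a}\big\{V(u)+m\,b(v^0+u)^2+Cm\delta^2|u|_1^2\big\},\qquad C=C(a,l,A).$$

*Proof* For $1<p\le2$, the function $|w|_p^2/2$ is $(p-1)$-strongly convex with respect to $|\cdot|_p$; see [22]. For our choice of $p$ we have $|w|_p^2\le|w|_1^2\le8|w|_p^2$. Hence

$$D(w,w')\ge|w-w'|_1^2,\qquad D(u,0)=\psi(u)\le8(\log n)|u|_1^2.$$

The optimality condition for (2.2) gives the three-point inequality [23]

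$$f_t(w_t)+\Phi(w_t)+\lambda D(w_t,w_{t-1})\le f_t(u)+\Phi(u)+\lambda\{D(u,w_{t-1})-D(u,w_t)\}.$$

Summing over $t$, we obtain

$$\sum_{t=1}^N\big\{f_t(w_t)+\Phi(w_t)+\lambda|w_t-w_{t-1}|_1^2\big\}\le\sum_{t=1}^N\{f_t(u)+\Phi(u)\}+\lambda\psi(u). \tag{3.2}$$

The choice $u=0$ shows that the $w_t$ are square integrable. The contrasts inherit the mixing bound $\varphi$, so Lemma 3.2 applies. We square its conclusion using

$$(y+z)^2\le(1+a)(y^2+z^2/a). \tag{3.3}$$

By the choice of $\lambda$, (3.2) and the convexity of $\mathcal L+\Phi$,

$$E\{\mathcal L(\hat w)+\Phi(\hat w)\}\le(1+a)\{\mathcal L(u)+\Phi(u)+\lambda\psi(u)/N\}. \tag{3.4}$$

Since $N\ge am/(4l)$ and $\tau^2\log n=m\zeta^2$, the last term is at most $C\zeta^2|u|_1^2$.

It remains to compare $\mathcal L$ with $V$. Each coordinate of $W_1$ has $L^q$ norm at most $(2l)^{1/2}K$. For $q<\infty$ this gives

$$\|W_{1,i}-X_{1,i}\|_2^2\le\{(2l)^{1/2}K\}^q\tau^{2-q}=\zeta^2,$$

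and for $q=\infty$ the left side vanishes. Thus $\mathcal L(w)^{1/2}$ differs from $\|\langle v^0+w,W_1\rangle\|_2$ by at most $\zeta|w|_1$. By Lemma 3.1(b), the square of this norm lies between $(1-a)V(w)$ and $(1+a)V(w)$. With (3.3) we get

$$J(w)\le\frac{1+a}{1-a}\{\mathcal L(w)+\Phi(w)\},\qquad\mathcal L(u)\le(1+a)^2V(u)+C\zeta^2|u|_1^2.$$

Insert these bounds in (3.4). $\square$

**Lemma 3.4** *The following hold with constants depending only on $\gamma$.*

(a) *Take $\lceil\gamma\rceil$ design points that are $h$-separated and within $\lceil\gamma\rceil h$ of $y\in[0,1]$. Their Lagrange interpolation weights $u$ at $y$ sum to one and satisfy $|u|_1\le C$. Moreover, $|\langle u,\mathbf g\rangle-g(y)|\le CLh^\gamma$ for $g\in\mathcal H(\gamma,L)$.*

(b) *Under* (A4), *every vector $z$ with $|z|_\infty\le cLn^{-\gamma}$ equals $\mathbf g$ for some $g\in\mathcal H(\gamma,L)$.*

(c) *Let $f\in\mathcal H(\alpha,B)$ with $\alpha\le\min(\gamma,1)$, and let $0<h\le1$. There is $f_h\in\mathcal H(\gamma,CBh^{\alpha-\gamma})$ with $\sup|f-f_h|\le Bh^\alpha$.*

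These are standard. Part (a) is Taylor's formula, (b) uses disjoint smooth bumps of width $1/n$, and (c) uses convolution with a smooth probability density supported on $[-h,h]$.

We also need the Hájek–Le Cam bound [24, Chapter 8] in the following form.

**Lemma 3.5** *For each $\eta>0$ there are a finite set $\Theta\subset\mathbb R$ and $B_0<\infty$ with the following property. Suppose that, under $\mathbb P_{m,0}$,*

$$\log\frac{d\mathbb P_{m,\vartheta}}{d\mathbb P_{m,0}}=\vartheta\Delta_m-\frac{\vartheta^2}2+o_P(1)\quad(\vartheta\in\Theta),\qquad\Delta_m\xrightarrow{d}N(0,1).$$

*Then $\liminf_m\inf_T\max_{\vartheta\in\Theta}E_{m,\vartheta}\min\{(T-\vartheta)^2,B_0\}\ge1-\eta$.*

*Proof* In the experiment $N(\vartheta,1)$, take a wide normal prior and a large $B_0$, and then discretize the prior. This gives a finitely supported prior with Bayes risk at least $1-\eta$. In the $m$th experiment, the Bayes risk is at least the expectation under $\mathbb P_{m,0}$ of a fixed nonnegative continuous function of the likelihood ratios. In the normal experiment equality holds. Apply the portmanteau theorem. $\square$

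*Proof of Theorem 2.1* We first prove the upper bound. Let $Q\in\mathcal N_r(P)$, with translate $Q'$, and put $P_2=P\otimes P$ and $Q_2=Q'\otimes Q'$. The set where $dQ_2>4\,dP_2$ has $Q_2$-measure at most $4H^2(P_2,Q_2)\le8r/m$. Integrate $\langle v,y-y'\rangle^2/2$ with respect to $Q_2$, using Hölder's inequality on this set. We obtain

$$\operatorname{Var}_Q\langle v,e\rangle\le4v^\top\Gamma v+\tfrac12(8r/m)^{1-2/q}(8K|v|_1)^2\le4v^\top\Gamma v+256\,rm\delta_0^2|v|_1^2.$$

The linear estimators with weights $v$ now give the upper bound.

For the lower bound put $\pi=1/(12m)$. Let $s$ be a function of $e\sim P$ with $|s|\le1/2$ and $Es^2\le\pi$, and let $|z|_\infty\le1$. Let $Q'$ be the mixture of the tilted law $(1+s-Es)P$, with weight $1-\pi$, and the point mass at $K\pi^{-1/q}z$, with weight $\pi$. By convexity,

$$H^2(P,Q')\le Es^2+2\pi\le1/(4m).$$

The coordinates of $Q'$ have $L^q$ norm at most $\sqrt3K$, so its centred version lies in $\mathcal N_1(P)$. The mean of $Q'$ is

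$$\mu=(1-\pi)E(se)+K\pi^{1-1/q}z.$$

The set $S$ of all such means is convex and symmetric, and it contains a neighbourhood of zero. We claim that

$$S^*(v):=\sup_{\mu\in S}\langle v,\mu\rangle\ge c\big\{(v^\top\Gamma v/m)^{1/2}+\delta_0|v|_1\big\}. \tag{3.5}$$

Taking $s=0$ gives $S^*(v)\ge c\delta_0|v|_1$. Write $\xi=\langle v,e\rangle$ and $\sigma_v=\|\xi\|_2$. If $\sigma_v^2\le2K^2|v|_1^2(4\pi)^{1-2/q}$, this already proves (3.5). Otherwise, Hölder's and Chebyshev's inequalities give

$$E\xi^2I\big(\sqrt\pi|\xi|>\sigma_v/2\big)\le K^2|v|_1^2(4\pi)^{1-2/q}\le\sigma_v^2/2.$$

Then $s=[\sqrt\pi\,\xi/\sigma_v]_{1/2}$ satisfies $E(s\xi)\ge\sqrt\pi\,\sigma_v/2$, and (3.5) follows.

Let $\omega=\sup\{g(x):g\in\mathcal G,\ \mathbf g\in S\}$, and take $\omega'>\omega$. The point $(0,\omega')$ lies outside the convex symmetric set

$$\{(\mathbf g-\mu,\ g(x)):g\in\mathcal G,\ \mu\in S\}\subset\mathbb R^{n+1},$$

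so a nonzero linear functional separates the two. Its last coefficient is nonnegative because the set contains the origin. It is nonzero because $S$ contains a neighbourhood of zero. After normalization there is therefore a vector $v$ with

$$g(x)-\langle v,\mathbf g\rangle+\langle v,\mu\rangle\le\omega'\qquad(g\in\mathcal G,\ \mu\in S).$$

Thus $b(v)+S^*(v)\le\omega'$, and (3.5) gives $\omega^2\ge cR(\delta_0)$.

Finally, take $g\in\mathcal G$ with $\mathbf g\in S$, and the corresponding $Q'$. The data have law $P^{\otimes m}$ for the regression function $0$ with errors $P$. They have law $Q'^{\otimes m}$ for the regression function $g$ with the centred version of $Q'$ as error law. These two laws are within total variation distance $1/2$. Le Cam's two-point bound gives $\mathcal M_r(P)\ge g(x)^2/8$, and hence $\mathcal M_r(P)\ge\omega^2/8$. $\square$

*Proof of Theorem 2.2* We choose $a$ small, then $l$ large, and then $m_0$ large. Fix $g\in\mathcal G$, and put $\bar e=\bar Y-\mathbf g$ and

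$$F(w,y)=\langle v^0,y\rangle-g(x)+[\langle w,y\rangle]_{\varrho(w)}.$$

First let $w$ be nonrandom with $J(w)<\infty$. Since $|\langle w,\mathbf g\rangle|\le b(v^0)+b(v^0+w)$, clipping changes $\langle w,\bar Y\rangle$ by at most $(|\langle w,\bar e\rangle|-K|w|_1)_+$. Let $s=\min(q,4)$, so that $s/2\ge2-2/q$. By Lemma 3.1(a),

$$E\big(|\langle w,\bar e\rangle|-K|w|_1\big)_+^2\le CA^4K^2|w|_1^2m^{-s/2}\le CA^4\delta^2|w|_1^2.$$

Without clipping, the mean squared error is at most $(1+a)V(w)/m'+b(v^0+w)^2$, by Lemma 3.1(b). If $2l\ge CA^4$, then (3.3) gives

$$EF(w,\bar Y)^2\le(1+a)^2J(w)/m'. \tag{3.6}$$

Next we account for the dependence between $\hat w$ and $\bar Y$. Let $\mu$ be their joint law and $\nu$ the product of their laws. The two samples are at least $am$ apart. As $\varphi$ is nonincreasing, the mixing coefficient $\varphi_*$ at this distance satisfies $\varphi_*^{1/2}\le A/(am)$.

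The measures $\mu'=\mu-\mu\wedge\nu$ and $\nu'=\nu-\mu\wedge\nu$ have the same marginals. Their first marginal is at most $\varphi_*$ times the law of $\hat w$. Moreover, $F$ differs from a function of $y$ alone by at most $\varrho(w)$. Hence

$$\|F\|_{L^2(\mu')}\le\|F\|_{L^2(\nu')}+2\varphi_*^{1/2}\|\varrho(\hat w)\|_2.$$

Restoring the common part $\mu\wedge\nu$ gives

$$\|\hat g(x)-g(x)\|_2\le\|F\|_{L^2(\nu)}+2\varphi_*^{1/2}\|\varrho(\hat w)\|_2. \tag{3.7}$$

Since $K/m\le\delta$, for $l\ge6A^2/a^3$ and $m^2\ge12A^2/a^4$ we have

$$4\varphi_*\|\varrho(\hat w)\|_2^2\le\frac{12A^2}{a^2m^2}E\big\{b(v^0)^2+b(v^0+\hat w)^2+K^2|\hat w|_1^2\big\}\le\frac{C\,b(v^0)^2}{m^2}+\frac{a^2EJ(\hat w)}m.$$

Combining this with (3.3), (3.6) and (3.7), we find

$$E(\hat g(x)-g(x))^2\le(1+a)\Big\{\frac{(1+a)^2}{m'}+\frac am\Big\}EJ(\hat w)+\frac{C\,b(v^0)^2}{m^2}.$$

For large $m$ we have $m'\ge(1-3a)m$. Lemma 3.3 with $u=v-v^0$ now proves (a), provided $a$ is small enough in terms of $\eta$.

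In (b), the choice of $v^0$ gives $b(v^0)^2+\delta^2|v^0|_1^2\le R(\delta)$. The assertion follows from (a) and $|v-v^0|_1^2\le2|v|_1^2+2|v^0|_1^2$. $\square$

*Proof of Theorem 2.3* Let $x=x_{i_0}$ and $v^0=\mathbf 1_{i_0}$. Then $b(v^0)=0$, and Lemma 3.4(b) gives $b(v)\ge cLn^{-\gamma}|v-v^0|_1$. Thus $\delta^2|v-v^0|_1^2\le C\varepsilon\,b(v)^2$, and Theorem 2.2(a) gives the upper bound.

For the lower bounds we hide one noiseless coordinate among many that merely look noiseless in the sample. Take $\Theta$ from Lemma 3.5, applied with $\eta/2$, and set

$$\nu=\frac{\log n}4,\qquad\pi=\frac\nu m,\qquad M=\frac{K\pi^{-1/q}}3,\qquad s_\vartheta=\frac\vartheta{\sqrt\nu},\qquad d^2=\frac{M^2\pi}{4m}\ge\frac{\delta^2}{144}.$$

Call $i$ *plain* if $i-i_0$ is even. Split the other indices into groups $I_\vartheta$, $\vartheta\in\Theta$, each of size at least $n/(3|\Theta|)$. We may assume that $|s_\vartheta|\le1/2$.

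Under the parameter $\vartheta$, generate independent units as follows. Draw $S\in\{-1,0,1\}$ with $\Pr(S=\pm1)=\pi(1\pm s_\vartheta)/2$, and independent fair coins $B_i\in\{0,1\}$. Put

$$Y(x_i)=\begin{cases}MS/2,&i\text{ plain},\\ MB_i(S-s_{\vartheta'}|S|)+M\pi s_{\vartheta'}/2,&i\in I_{\vartheta'}.\end{cases}$$

Every coordinate has mean $M\pi s_\vartheta/2=\vartheta d$. Call this law $P_\vartheta$. For $i\in I_\vartheta$, define $P_{\vartheta,i}$ by setting $B_i\equiv0$, so that $Y(x_i)\equiv\vartheta d$.

Each $P_{\vartheta,i}$ is an instance of (1.1) with the constant regression function $\vartheta d\in\mathcal G$. Its errors are bounded by $2M|S|+M\pi$, so (A2) holds.

*The risk with known covariance.* Under $P_{\vartheta,i}$, let $u$ be the Lagrange weights at $x_i$ based on the $\lceil\gamma\rceil$ nearest plain points. For $0\le t\le1$ put $v=\mathbf 1_{i_0}+t(\mathbf 1_i-u)$. All plain coordinates have the same error, and the error at $x_i$ is zero. Therefore $v^\top\Gamma v/m\le(1-t)^2d^2$. By Lemma 3.4(a), $b(v)\le CtLn^{-\gamma}$ and $|v|_1\le C$. Minimizing over $t$, and then taking $t=1$, we get

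$$R(0)\le\frac{d^2}{1+c\varepsilon},\qquad R(\delta_0)\le C(L^2n^{-2\gamma}+\delta_0^2). \tag{3.8}$$

*The risk with unknown covariance.* Reveal $S$ for every unit, and reveal the coins of the units with $S\ne0$. The data are a function of this information that does not depend on $(\vartheta,i)$. Let $U$ be the number of units with $S\ne0$. It is binomial with mean $\nu$.

The uniform mixture of the $P_{\vartheta,i}^{\otimes m}$, $i\in I_\vartheta$, has likelihood ratio

$$\frac1{|I_\vartheta|}\sum_{i\in I_\vartheta}2^U\,I(B_i=0\text{ for all units with }S\ne0)$$

with respect to $P_\vartheta^{\otimes m}$. Given the values of $S$, this ratio has mean one and variance at most $2^U/|I_\vartheta|$. Moreover, $\Pr(U>2\nu)\le1/\nu$ and $2^{2\nu}\le n^{1/2}$. So the total variation distance between the mixture and $P_\vartheta^{\otimes m}$ tends to zero.

The log-likelihood ratio of $P_\vartheta^{\otimes m}$ to $P_0^{\otimes m}$ is

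$$\sum_{j=1}^m\log(1+s_\vartheta S^{(j)})=\vartheta\,\nu^{-1/2}\sum_{j=1}^mS^{(j)}-\frac{\vartheta^2}2+o_P(1),$$

and the normalized sum is asymptotically standard normal because $\nu\to\infty$. Apply Lemma 3.5 to $T/d$. Its loss is bounded, so the conclusion passes to the mixtures. Eventually, every estimator therefore satisfies

$$\max_{\vartheta\in\Theta,\ i\in I_\vartheta}E_{\vartheta,i}(T-\vartheta d)^2\ge(1-\eta)d^2.$$

The first bound in (3.8) gives the lower bound in (a). The second, together with Theorem 2.1 and $d^2\ge(\log n)^{1-2/q}\delta_0^2/144$, gives (b). $\square$

*Proof of Theorem 2.4* (a) We may assume that $\sigma>0$. Decreasing $\alpha$ if necessary, we may also assume that $\alpha_*<\alpha<\gamma$. Let $s$ be a bounded function of $e^{(1)}(x)$ with mean zero and variance one, and put $f(t)=E\{s\,e^{(1)}(t)\}$. Then $f\in\mathcal H(\alpha,B)$. By truncating $e^{(1)}(x)$ at a high level, we can make $f(x)$ arbitrarily close to $\sigma$.

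The inequality $\alpha>\alpha_*$ is equivalent to $(1/2-1/q)/\alpha<1/\{2(\gamma-\alpha)\}$. Hence we can choose $h=h_m\to0$ with

$$h^{\alpha-\gamma}=o(m^{1/2}),\qquad m^{1/2-1/q}h^\alpha\to0.$$

Take $f_h$ from Lemma 3.4(c). Choose $\pi=\pi_m$ such that $m\pi\to0$ so slowly that $(m\pi)^{-(1-1/q)}m^{1/2-1/q}h^\alpha\to0$.

Let $\Theta$ be as in Lemma 3.5. For $\vartheta\in\Theta$, let $P_\vartheta$ be the law of the vector $e^{(1)}$ after tilting the underlying probability by $1+\vartheta s/\sqrt m$. Let $Q'_\vartheta$ be the mixture of $P_\vartheta$, with weight $1-\pi$, and the point mass at

$$z=\frac{(1-\pi)\vartheta}{\pi\sqrt m}(\mathbf f_h-\mathbf f),$$

with weight $\pi$. Its mean is $\mathbf g_\vartheta$, where $g_\vartheta=(1-\pi)\vartheta f_h/\sqrt m$. By the choice of $h$, this function belongs to $\mathcal H(\gamma,L)$ for large $m$.

We also have $\pi^{1/q}|z|_\infty\to0$ and $H^2(P,Q'_\vartheta)\le\vartheta^2/m+2\pi$. For $r\ge1+\max_\Theta\vartheta^2$, the centred version of $Q'_\vartheta$ therefore lies eventually in $\mathcal N_r(P)$.

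The laws of $m$ units under $Q'_\vartheta$ and $P_\vartheta$ are within total variation distance $m\pi\to0$. If the values of $s$ are also revealed, the tilted laws have likelihood ratios $\prod_j(1+\vartheta s_j/\sqrt m)$, which satisfy the hypothesis of Lemma 3.5. Since $(1-\pi)f_h(x)\to f(x)$, we obtain

$$\liminf_mm\,\mathcal M_r(P)\ge(1-\eta)f(x)^2.$$

Letting $\eta\to0$ and $f(x)\to\sigma$ proves (a).

(b) By Theorems 2.1 and 2.2(b), it suffices to bound $R(\delta)$. Put $h=2\lceil n\delta^{1/\gamma}\rceil/n$. Since $\delta\ge K/m\ge Kn^{-\gamma}$, we have $h\asymp\delta^{1/\gamma}$.

Let $y_0$ be the last design point not exceeding $x$, and let $x_i=y_0+h$. Then $h/2\le x_i-x\le h$. Let $u$ and $u'$ be the Lagrange weights at $x$ and at $x_i$, both based on the nodes $y_0-jh$, $0\le j<\lceil\gamma\rceil$. Define

$$v=u-\frac{\mathbf 1_i-u'}{(x_i-x)^\alpha}.$$

Lemma 3.4(a) gives $b(v)=O(h^{\gamma-\alpha})$ and $|v|_1=O(h^{-\alpha})$. None of the nodes exceeds $x$. Hence, with remainders measured in $L^2$,

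$$\langle u,e^{(1)}\rangle=\xi^{(1)}(x)+O(h^\beta),\qquad\langle\mathbf 1_i-u',e^{(1)}\rangle=(x_i-x)^\alpha\xi^{(1)}(x)+O(h^\beta).$$

Thus $\|\langle v,e^{(1)}\rangle\|_2=O(h^{\beta-\alpha})$, and $v^\top\Gamma v=O(h^{2(\beta-\alpha)})$ by Lemma 3.1(a). It follows that

$$R(\delta)=O\big(m^{-1}\delta^{2(\beta-\alpha)/\gamma}+\delta^{2(1-\alpha/\gamma)}\big).$$

Finally, $\delta=m^{-(1-1/q)+o(1)}$, and $2(1-1/q)(1-\alpha/\gamma)>1$ exactly when $\alpha<\alpha_*$. $\square$

*Proof of Theorem 2.5* Let $b_k$ be the maximal bias for $\mathcal G_k$. For each class carry out Steps 1 and 2, with $\eta=1/2$ and with $v^0$ as in Theorem 2.2(b). This uses at most the first $m/4$ units and gives weights $\hat v_k=v^0+\hat w$. By Lemma 3.3 and the choice of $v^0$,

$$EU_k\le CR_k(\delta),\qquad U_k=\hat v_k^\top\Gamma\hat v_k/m+b_k(\hat v_k)^2+\delta^2|\hat v_k|_1^2.$$

Let $B$ be the smallest odd integer exceeding $10\log m$. From the last half of the units take $B$ groups of consecutive units, with a common length of order $m/B$. Separate the groups by gaps $k_0$ with $\varphi(k_0)\le0.01$.

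Fix a vector $v$ and one group. Let $T(v)$ be the group average of $\langle v,Y^{(j)}\rangle$. Let $\hat s(v)^2$ be the average of $\langle v,X_t\rangle^2$ over the clipped contrasts formed within the group as in Step 1, and let $s(v)^2=E\hat s(v)^2$. Lemma 3.1(a) gives

$$\operatorname{Var}\hat s(v)^2\le CB\tau^2|v|_1^2s(v)^2/m\le CB\zeta^2|v|_1^2s(v)^2.$$

By Chebyshev's inequality, $|\hat s(v)-s(v)|\le CB^{1/2}\zeta|v|_1$ with probability at least $0.99$. As in Lemma 3.3, $s(v)$ is within $\zeta|v|_1$ of a number comparable to $(v^\top\Gamma v)^{1/2}$. Put $S(v)=\hat s(v)+B^{1/2}\zeta|v|_1$. Using Lemma 3.1(b) for $T(v)$, we see that with probability at least $0.98$,

$$|T(v)-\langle v,\mathbf g\rangle|\le C(B\,v^\top\Gamma v/m)^{1/2},\qquad S(v)\asymp(v^\top\Gamma v)^{1/2}+B^{1/2}\zeta|v|_1. \tag{3.9}$$

By mixing, (3.9) holds for $v=\hat v_k$ with conditional probability at least $0.97$, given the first $m/4$ units and the earlier groups. By the Azuma–Hoeffding inequality and a union bound, there is an event $\Omega$ of probability at least $1-m^{-2}$ on which, for every $k$, it holds in more than half of the groups. On $\Omega$, the medians $T_k$ and $S_k$ of $T(\hat v_k)$ and $S(\hat v_k)$ over the groups also satisfy (3.9).

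Let $\mathcal I_k$ be the closed interval with centre $T_k$ and half-length $b_k(\hat v_k)+C_1(B/m)^{1/2}S_k$. If $C_1$ is large enough, then on $\Omega$ it contains $g(x)$ whenever $g\in\mathcal G_k$, and its squared length is at most $CB^2U_k$.

Take the smallest $\hat k$ for which $\bigcap_{k\ge\hat k}\mathcal I_k$ is nonempty, and let $\tilde g(x)$ be the midpoint of this intersection. If $g\in\mathcal G_k$, then on $\Omega$ we have $\hat k\le k$, so both $\tilde g(x)$ and $g(x)$ lie in $\mathcal I_k$. Taking expectations completes the proof. $\square$

## 4 Conclusion and discussion

Under a moment bound alone, the difficulty of pointwise estimation in (1.1) at a given law of independent errors is $R(\delta_0)$. One nonlinear estimator, adapted to the design and to the unknown covariance, attains this risk up to a logarithmic factor that is necessary in general.

This clarifies the status of the variance $\sigma^2$ obtained in [3]. For independent, mean-square Hölder errors and a bound on only two moments, it cannot be improved. With more moments it is optimal above the regularity $\alpha_*$, and below that regularity even its rate can be beaten. For $q>2$, the familiar transition from sparse to dense designs at $n^\gamma\asymp m^{1/2}$ is also followed by a second one, at

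$$n^\gamma(\log n)^{1/2-1/q}\asymp m^{1-1/q}.$$

Beyond it, knowing the covariance can reduce the risk by an unbounded factor.

The results have several limits. They concern estimation at a point, and the constants in (A1)(ii) and (A2) are taken as known. The local lower bounds are proved for independent units and for the full moment model, so they need not hold if the errors are known to be Gaussian. The boundary case $\alpha=\alpha_*$ is not settled. Finally, Lemma 3.2 uses control in total variation, and we have not proved an analogue of Theorem 2.2 for $\rho$-mixing units.
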